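# The Price of the Dominant Subspace: Tight Bounds for Low-Rank Zeroth-Order Optimization from Loss Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) methods fine-tune large language models (LLMs) by perturbing each weight matrix inside a small subspace. LOZO+ selects this subspace from loss feedback, but its guarantee depends on an alignment $\rho^2$ whose attainable size is unknown. We determine that size and its value for optimization. Suppose that bounded $m\times n$ minibatch gradients share an unknown $r$-dimensional column space, where $n\ge r$ and $m$ is at least a large constant times $r$. Each of $T$ fresh minibatches may be evaluated $q\le 3r$ times. For $q\ge2$ and gradients whose mean-square norm is comparable to their bound, the best worst-case alignment is
$$\rho^2\asymp\min\Big\{1,\ \frac rm+\frac{Tq^2}{r^2m}\Big\}.$$
Two-point methods therefore need order $r^2m$ evaluations to find a subspace with only $rm$ parameters. For $q\ge3$, the optimal total missed gradient energy is of order $\min\{T,r^2m/q^2\}$. For $q\ge3$ and $m\ge n$, we also obtain the minimax rate for smooth convex losses on a Frobenius ball. It changes form at $r^2m/q$ evaluations. These three characterizations are tight up to absolute constants, and their lower bounds cover all adaptive algorithms with exact loss values.

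## 1. Introduction

ZO fine-tuning replaces backpropagation by differences of loss values, so that training fits in roughly the memory used for inference (Malladi et al., 2023). Its cost is a gradient estimate whose variance grows with the number of perturbed parameters.

Low-rank methods reduce this number by perturbing a weight matrix along a few random columns (Chen et al., 2024; Yu et al., 2025). However, $r$ random directions in $\mathbb R^m$ capture only a fraction $r/m$ of the gradient energy. LOZO+ (Fang et al., 2026) therefore keeps the columns that lowered the loss and redraws the others. Its convergence bound is proportional to $1/\rho^2$, where $\rho^2$ is the average alignment obtained during the run.

This leaves two questions about the approach as a whole. How much alignment can any use of loss feedback produce? And once the cost of producing it is counted, how fast can one optimize? Counting parameters suggests that $rm$ evaluations should reveal the subspace. We show that this is wrong by a factor of $r$ when each minibatch is evaluated a bounded number of times.

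We consider bounded gradients with a shared $r$-dimensional column space, and fresh minibatches evaluated $q\le3r$ times each. Our contributions are as follows.

- We determine the minimax alignment for every horizon and every $q\ge2$, when the mean gradient energy is bounded below (Theorem 5.3). The key step shows that for $q\le r/16$, a minibatch carries $O(q^2/r^2)$ nats about each hidden direction, however the queries are chosen.
- For $q\ge3$, we give a subspace learner that competes with the best fixed subspace on arbitrary bounded gradient sequences. Its additive cost $r^2m/q^2$ is optimal. With an exactly shared subspace and exact directional derivatives, a second learner uses $O(rm+n)$ memory and loses one logarithm (Theorem 5.4).
- For $q\ge3$ and $m\ge n$, we determine the minimax rate of smooth convex ZO optimization on a ball (Theorem 5.6). We also give a nonconvex guarantee with no unknown alignment factor (Corollary 5.8).

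## 2. Related Work

**Zeroth-order Optimization.** Without structure, the optimal two-point rate for convex losses is $\sqrt{mn/N}$ after $N$ evaluations (Duchi et al., 2015). Lin et al. (2025) study the number of queries per step for two unstructured estimators. Allen et al. (2026) recover a low-rank gradient from $O(r(m+n))$ directional derivatives of a single function, far more than we allow per minibatch. Choromanski et al. (2019) learn an active subspace from past gradient estimates, and Ryabchenko et al. (2026) use subspaces supplied as hints. To our knowledge, the minimax cost of learning the subspace from loss values has not been determined. Thomas (2026) reports that LLM gradient spectra consist of a small spike and a long tail, which motivates allowing an arbitrary tail in Theorem 5.4(a).

**Subspace Learning from Partial Observations.** Gonen et al. (2016) observe a few coordinates of each sample, and Kotłowski & Neu (2019) study bandit PCA. Azizyan et al. (2018) find a quadratic dependence on the number of measurements per sample for covariance estimation from random projections. Our lower bound allows arbitrary adaptive measurements and identifies the dependence on the rank.

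Our algorithms combine several known tools: capped density matrices with randomized rounding (Warmuth & Kuzmin, 2008), the square-root regularizer (Allen-Zhu et al., 2015), and self-bounding losses (Srebro et al., 2010). The low-memory learner is a sketched form of the rule of Oja (1982). Saad-Falcon et al. (2025) study such a rule for one eigenvector, and the determinant potential is from Zhang & Balzano (2016).

## 3. Preliminaries

Throughout, $c,C>0$ are absolute constants, and $\lesssim$ and $\asymp$ hide only such constants. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. We assume $n\ge r$ and $m\ge C_0r$ for a sufficiently large absolute constant $C_0$.

### 3.1. Zeroth-order Optimization with Fresh Minibatches

The objective is $F(W)=\mathbb E_\xi F(W;\xi)$, where $W\in\mathbb R^{m\times n}$ is the displacement from the pretrained weights. An algorithm receives $T$ independent minibatches in turn. It may evaluate each at $q$ adaptively chosen points anywhere in $\mathbb R^{m\times n}$, and it sees exact values. It cannot return to an earlier minibatch. We write $N=qT$.

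For $3\le q\le3r$, put $p=\lfloor q/3\rfloor$. Then $q/5\le p\le r$, and $q$ evaluations give $2p$ difference quotients. We describe our algorithms with exact directional derivatives and treat a positive perturbation size in Remark B.2.

A *sketch* of a vector $x$ is $\hat x=\frac1p\sum_{i\le p}\langle x,z_i\rangle z_i$, with fresh standard Gaussian probes $z_i$. It satisfies $\mathbb E\hat x=x$ and $\mathbb E\hat x\hat x^\top=(1+\frac1p)xx^\top+\frac1p\|x\|^2I$. Hence every linear map $\mathcal L$ obeys
$$\mathbb E\|\mathcal L\hat x\|^2\le\|x\|^2\big(2\|\mathcal L\|_{\rm op}^2+\|\mathcal L\|^2/p\big).\tag{1}$$

### 3.2. Subspace Selection from Loss Feedback

In round $t$, an environment fixes a point $W_t$ and an $L$-smooth loss whose gradient at $W_t$ is $G_t$, with $\|G_t\|\le1$. These may depend on the entire past, but not on the learner's randomness in round $t$. The learner sees $W_t$, chooses an orthogonal projector $P_t$ on $\mathbb R^m$, and then makes its $q$ evaluations. Stochastic training is the case $G_t=\nabla F(W_t;\xi_t)$.

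The *alignment* and the *missed energy* are
$$\rho^2=\frac{\mathbb E\sum_t\|P_tG_t\|^2}{\mathbb E\sum_t\|G_t\|^2},\qquad \mathcal E_T=\mathbb E\sum_{t=1}^T\|(I-P_t)G_t\|^2 .$$
The first is the energy-weighted minibatch counterpart of the alignment used for LOZO+.

## 4. Methods

### 4.1. From Greedy Selection to Regression

**Why Counting Parameters Is Insufficient.** Suppose the gradient is a fresh Gaussian combination of $r$ hidden directions. The response to a typical probe is then a centered Gaussian, and each direction supplies about $1/r$ of its variance. Removing one direction changes the response law by only about $1/r^2$ in relative entropy. Appendix A proves that no adaptive choice of probes does better on average.

**Toward a Self-bounding Objective.** We replace the decision to keep a column by the convex loss
$$\ell_t(X)=\|(I-X)G_t\|^2,\qquad X\in\mathcal X=\{0\preceq X\preceq I,\ \operatorname{tr}X\le r\}.$$
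Its gradient is a product of the residual and $G_t$. If both factors are sketched on the same minibatch, the variance is proportional to $\ell_t(X)$. The noise thus vanishes as the subspace is learned.

### 4.2. Subspace Learning

Given a step size $\eta$, an iterate $X_t\succ0$ and a symmetric estimate $K_t$, define the clipped estimate
$$\bar K_t=K_t\,\mathbf 1\{\eta\|X_t^{1/4}K_tX_t^{1/4}\|\le1/2\}.\tag{2}$$

**Algorithm 1 (subspace regression).** In round $t$:

1. Let $X_t$ minimize $\sum_{s<t}\langle\bar K_s,X\rangle-\frac2\eta\operatorname{tr}X^{1/2}$ over $\mathcal X$.
2. Keep an eigenvector of $X_t$ with eigenvalue $x$ with probability $2x-x^2$. Use systematic sampling, so that at most $2r$ are kept. Let $P_t$ project onto their span.
3. Draw $v\sim\mathcal N(0,I_n)$. Sketch $g=G_tv$ and $h=(I-X_t)g$ independently, using the perturbations $z_iv^\top$ and $(I-X_t)z_i'v^\top$.
4. Set $K_t=-(\hat h\hat g^\top+\hat g\hat h^\top)$.

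Algorithm 1 stores an $m\times m$ matrix. The next learner stores only a basis.

**Algorithm 2 (low memory).** Start from a uniformly random orthonormal $U_1\in\mathbb R^{m\times k}$, where $k=C_1r$ for a large absolute integer $C_1\le C_0$. In round $t$:

1. Set $P_t=U_tU_t^\top$ and draw $v\sim\mathcal N(0,I_n)$.
2. Sketch $f=U_t^\top G_tv$ in $\mathbb R^k$. Independently sketch $h=(I-P_t)G_tv$ in the range of $I-P_t$.
3. Let $U_{t+1}$ be an orthonormal basis for the columns of $U_t+\eta\hat h\hat f^\top$.

### 4.3. Design of the Optimization Algorithm

**Algorithm 3.** Each iteration uses up to three fresh minibatches at $W_t$.

1. Run a round of Algorithm 1, which supplies $P_t$.
2. If the row space is also to be learned, run a round on transposed gradients, which supplies $Q_t$. Otherwise set $Q_t=I$.
3. For the gradient $G$ of another minibatch, let $D_t$ be a sketch of $P_tGQ_t$ in the space $\{P_tZQ_t\}$. Let $H_t$ be a sketch of $G-P_tGQ_t$ in $\mathbb R^{m\times n}$.
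4. Update $W_t$ using the unbiased estimate $D_t+H_t$.

For nonconvex losses, step 4 is an SGD step. For convex losses on the unit ball, write $w(X)$ for the upper right $m\times n$ block of a symmetric matrix of order $m+n$, and set
$$\mathcal Y=\{0\preceq X\preceq2I,\ \operatorname{tr}X\le2\sqrt r,\ \|w(X)\|\le1\},\qquad K_t=\tfrac12\begin{pmatrix}0&H_t\\H_t^\top&0\end{pmatrix}.$$
This update has its own iterates and step sizes. With clipping as in (2), it takes $W_t=w(X_t)$, where
$$X_t=\arg\min_{X\in\mathcal Y}\ \sum_{s<t}\big(\langle\bar K_s,X\rangle+\langle D_s,w(X)\rangle\big)-\frac2\eta\operatorname{tr}X^{1/2}+\frac{\|w(X)\|^2}{2\eta'}.\tag{3}$$
The output is the average of the $W_t$.

## 5. Convergence Analysis

We use two assumptions. The proofs and step sizes are given in Appendices A–C.

**Assumption 5.1 (Smooth losses with bounded gradients).** Each $F(\cdot;\xi)$ is $L$-smooth, and $\|\nabla F(W;\xi)\|\le M$ for all $W,\xi$.

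**Assumption 5.2 (Shared subspace).** In the *one-sided* case, the columns of all minibatch gradients lie in one unknown $r$-dimensional subspace, and we put $d=rn$. In the *two-sided* case, their rows also lie in one unknown $r$-dimensional subspace, and we put $d=r^2$.

**Theorem 5.3 (Optimal alignment).** *Let $2\le q\le3r$. Consider environments of Section 3.2 that satisfy the one-sided Assumption 5.2 and $\mathbb E[\|G_t\|^2\mid\text{past}]\ge10^{-3}$. Over learners with $\operatorname{rank}P_t\le2r$,*
$$\sup_{\text{learner}}\ \inf_{\text{environment}}\ \rho^2\ \asymp\ \min\Big\{1,\ \frac rm+\frac{Tq^2}{r^2m}\Big\}.$$

**Theorem 5.4 (Optimal missed energy).** *Let $3\le q\le3r$.*

*(a) For every $\gamma\in(0,1]$, Algorithm 1 can be tuned so that, for every environment of Section 3.2 and every fixed rank-$r$ projector $P^*$,*
$$\mathcal E_T\le(1+\gamma)\,\mathbb E\sum_t\|(I-P^*)G_t\|^2+\frac{Cr^2m}{\gamma q^2}.$$

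*(b) Every learner with $\operatorname{rank}P_t\le cm$ has $\mathcal E_T\gtrsim\min\{T,r^2m/q^2\}$ on some i.i.d. linear losses satisfying Assumption 5.2.*

*(c) Under the one-sided Assumption 5.2, and with exact directional derivatives, Algorithm 2 has $\mathcal E_T\lesssim(r^2m/q^2)\log(m/r)$.*

**Remark 5.5 (The role of minibatch reuse).** In the worst case, no two-point rule beats random subspaces by more than a constant factor during the first $r^3$ steps. Constant alignment takes order $r^2m/q$ evaluations, which matches the parameter count only when $q\asymp r$. The underlying bound, Lemma A.2, holds for every $q$. It therefore also covers LOZO+ run on fresh minibatches.

**Theorem 5.6 (Minimax optimization rate).** *Let $m\ge n$ and $3\le q\le3r$. Consider convex losses satisfying Assumptions 5.1 and 5.2, in either case. Over algorithms with output $\|\widehat W\|\le R$,*
$$\inf_{\text{algorithm}}\ \sup_{\text{losses}}\ \Big(\mathbb EF(\widehat W)-\min_{\|W\|\le R}F(W)\Big)\ \asymp\ MR\,\min\Bigg\{1,\ \sqrt{\frac dN}+\min\Big\{\sqrt{\frac{rm}N},\ \frac{r^{3/2}m}{\sqrt q\,N}\Big\}\Bigg\}.$$

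**Remark 5.7 (When subspace learning pays).** Up to $N\asymp r^2m/q$, the error is governed by the $rm$ parameters of a general rank-$r$ matrix. Beyond that point, the cost of not knowing the subspace decays as $1/N$. For example, with two-sided structure and $q=3$, error $\alpha MR$ with $\alpha\le c/\sqrt r$ requires
$$\Theta\big(r^2/\alpha^2+r^{3/2}m/\alpha\big)$$
evaluations. The norm constraint matters here. Without it, a random embedding of width $r$ already contains a solution, at the price of a much larger displacement (Wang et al., 2016).

**Corollary 5.8 (Nonconvex losses).** *Let $3\le q\le3r$ and $T\ge3$. Suppose that Assumption 5.1 holds and $F(W_1)-\inf F\le\Delta$. Suppose also that some fixed rank-$r$ projector satisfies $\mathbb E_\xi\|(I-P^*)\nabla F(W;\xi)\|^2\le\delta M^2$ for all $W$. Then Algorithm 3, with $Q_t=I$ and $T'=\lfloor T/3\rfloor$ SGD steps, achieves*
$$\frac1{T'}\sum_{t\le T'}\mathbb E\|\nabla F(W_t)\|^2\lesssim M\sqrt{L\Delta}\,\Bigg(\sqrt{\frac{n(r+\delta m)}N}+\frac{rm\sqrt n}{\sqrt q\,N}\Bigg).$$

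For $\delta\le r/m$, the leading term has the dimension factor $rn$ of a perfectly aligned subspace. We do not claim that this nonconvex rate is optimal.

## 6. Conclusion

For bounded gradients with a shared column space, loss feedback finds that space at a worst-case cost of order $r^2m/q$ evaluations when $2\le q\le3r$. For $q\ge3$, the same scale separates the two regimes of convex optimization on a ball. The results concern one weight matrix and fresh minibatches. Our logarithm-free algorithms store dense matrices, and it remains open whether their guarantees can be met with $O(r(m+n))$ memory. It is also open whether Theorems 5.4(a) and 5.6 extend to $q=2$.

## A. Lemmas for the Lower Bounds

Fix $\pi\in(0,1]$ and $0\le\mu\le\sqrt r$. Draw independently:

- a matrix $U\in\mathbb R^{m\times r}$ and matrices $A_t\in\mathbb R^{r\times r}$ with standard Gaussian entries;
- a Haar orthogonal matrix $O\in\mathbb R^{r\times r}$;
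- Bernoulli($\pi$) variables $\beta_t$.

The instance is $(U,O)$, and its minibatch losses are $\langle G_t,W\rangle$, where
$$G_t=\kappa\,\beta_t\,\iota_t\,U(A_t+\mu O),\qquad\iota_t=\mathbf 1\{\|A_t\|\le3r\},\qquad\kappa=\frac1{12r\sqrt m}.\tag{4}$$
We pad $G_t$ with $n-r$ zero columns and ignore those columns below. Both cases of Assumption 5.2 hold.

Call $U$ *good* if its singular values lie in $[\sqrt m/2,3\sqrt m]$. Then $\|G_t\|\le1$. The singular values lie within $\sqrt r+s$ of $\sqrt m$ except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001). So $U$ is good except with probability $2e^{-m/32}$.

By conditioning on its random seed, we may take the algorithm to be deterministic. We also give it more information. It first learns $\beta_t$. If $\beta_t=1$, it receives the answers $y_i=\langle U(A_t+\mu O),Z_i\rangle$ to its $q$ queries, and then learns $\iota_t$. The original interaction can be simulated from this record, which we call $\mathcal H$.

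**Lemma A.1.** *Let $q\le r/16$. Let $u$ be the first column of $U$, and let $\omega$ consist of $O$ and the other columns. Then*
$$I(u;\mathcal H\mid\omega)\lesssim\pi T\,q(q+\mu^2)/r^2.$$

*Proof.* Gaussian concentration gives $\Pr(\iota_t=0)\le e^{-2r^2}$, so $\iota_t$ has entropy $O(r^{-2})$. By the chain rule, it suffices to bound the information in the answers of one round with $\beta_t=1$, given $\omega$ and the earlier record. We drop the index $t$.

*Step 1: nondegeneracy.* We may assume that $Z_1,\dots,Z_q$ are linearly independent, since a dependent query can be answered without the oracle and replaced by another.

Then $U^\top Z_1,\dots,U^\top Z_q$ are almost surely independent. Indeed, for fixed independent $Z_1,\dots,Z_j$ with $j\le r$, their Gram determinant after applying $U^\top$ is a nonzero polynomial in $U$. To see this, choose columns of $U$ one at a time, each reducing the kernel of $Z\mapsto U^\top Z$ on the span. By induction over queries, the record before any query has a density given $(U,O)$ with respect to a product of Lebesgue and counting measures. The posterior is therefore absolutely continuous with respect to the prior, and the polynomial is almost surely nonzero.

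Let $E_1,\dots,E_q\in\mathbb R^{r\times r}$ be the Gram–Schmidt basis of the $U^\top Z_i$, and put $\zeta_i=\langle E_i,A\rangle$. Given the instance and the earlier record, $E_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$. Hence $\zeta\sim\mathcal N(0,I_q)$.

*Step 2: a reference law.* Let $e=e_1$ and $\Pi=I-ee^\top$. Compare the true oracle with the oracle
$$Z\mapsto\big\langle\Pi U^\top Z,\ A+\tfrac r{r-1}\mu O\big\rangle,$$
which does not depend on $u$. Let $\mathsf p$ and $\mathsf p'$ be the densities of the answers under the two oracles. The information to be bounded is at most $\mathbb E\log(\mathsf p/\mathsf p')$.

Each density is a product of Gaussian conditional densities. It therefore equals the joint Gaussian density for the realized queries. In the basis $E_i$, the true covariance is $I$, the reference covariance is $I-\Lambda$, and the means differ by $b$, where
$$\Lambda_{ij}=e^\top E_iE_j^\top e,\qquad b_i=\frac{\mu}{r-1}\Big(r\,e^\top E_iO^\top e-\operatorname{tr}(E_iO^\top)\Big).$$
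Steps 3 and 4 show that $\|\Lambda\|_{\rm op}<1$ almost surely. Put $\chi=\Lambda\zeta+b$, so that $\zeta+b=(I-\Lambda)\zeta+\chi$. Then
$$\begin{aligned}2\log\frac{\mathsf p}{\mathsf p'}&=\log\det(I-\Lambda)-\|\zeta\|^2+(\zeta+b)^\top(I-\Lambda)^{-1}(\zeta+b)\\&\le-\operatorname{tr}\Lambda+\zeta^\top\Lambda\zeta+2\zeta^\top b+\frac{\|\chi\|^2}{1-\|\Lambda\|_{\rm op}}.\end{aligned}\tag{5}$$

*Step 3: symmetry.* For orthogonal $\Omega$, the map
$$(U,O,(A_s)_s)\mapsto(U\Omega^\top,\Omega O,(\Omega A_s)_s)$$
preserves the joint law and the whole record. It fixes $\zeta$ and sends $E_i$ to $\Omega E_i$. So the law of $(\Lambda,b,\zeta)$ is unchanged if $e$ is replaced by a uniform unit vector *independent of everything else*. This is what removes the effect of adaptivity.

Now $\mathbb E_e\Lambda=I/r$, $\mathbb E_eb=0$ and $\mathbb E\|\zeta\|^2=q$. The first three terms in (5) therefore have total expectation zero.

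For any square matrix $H$,
$$\mathbb E_e(e^\top He)^2\le\big((\operatorname{tr}H)^2+2\|H\|^2\big)/r^2.$$
Apply this to $H=E_i(\sum_j\zeta_jE_j)^\top$, which has trace $\zeta_i$ and norm at most $\|\zeta\|$, and to $H=E_iO^\top$. This gives
$$\mathbb E_e\|\chi\|^2\lesssim q(\|\zeta\|^2+\mu^2)/r^2.\tag{6}$$
Each $\chi_i$ is a homogeneous quadratic form in $e$. Write a Gaussian vector as an independent radius times $e$. Gaussian hypercontractivity then gives $\mathbb E_e\chi_i^4\le81(\mathbb E_e\chi_i^2)^2$. By Minkowski's inequality, $(\mathbb E_e\|\chi\|^4)^{1/2}\le9\,\mathbb E_e\|\chi\|^2$.

*Step 4: the denominator.* The quantity $1-\|\Lambda\|_{\rm op}$ is the minimum of $\|\Pi E\|^2$ over unit $E$ in the span of the $E_i$. For fixed unit $E$, $\|\Pi E\|^2$ is a convex combination of terms $1-\langle e,x\rangle^2$ with $\|x\|=1$.

Put $s=2q+6\le r/2$. Jensen's inequality gives
$$\mathbb E_e\|\Pi E\|^{-s}\le\frac{\int_{-1}^1(1-x^2)^{(r-3-s)/2}dx}{\int_{-1}^1(1-x^2)^{(r-3)/2}dx}\le C.$$
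For $\tau\le1/12$, take a $\tau$-net of size at most $(3/\tau)^q$ in the unit sphere of the span. Markov's inequality and a union bound give
$$\Pr\nolimits_e(1-\|\Lambda\|_{\rm op}\le\tau^2)\le C(3/\tau)^q(2\tau)^{2q+6}\le C'\tau^6.$$
Thus $\mathbb E_e(1-\|\Lambda\|_{\rm op})^{-2}\le C$. By Cauchy–Schwarz and (6), the last term of (5) has expectation $O(q(q+\mu^2)/r^2)$. ∎

**Lemma A.2.** *For any $q\ge1$, put $J=\pi Tq(\min\{q,r\}+\mu^2)/r^2$. Let $P$ be a projector of rank at most $k$ and let $\|\widehat W\|\le1$, both computed from $\mathcal H$. Then*
$$\mathbb E\|PU\|^2\lesssim r(k+J),\qquad|\mathbb E\langle UO,\widehat W\rangle|\lesssim\sqrt{rJ}.$$

*Proof.* First let $q\le r/16$. Since $u$ is independent of $\omega$, Lemma A.1 gives $I(u;\mathcal H,\omega)\le CJ$. By the Donsker–Varadhan inequality, $\mathbb E\varphi(u,\mathcal H,\omega)\le CJ$ whenever $e^{\varphi(\cdot,\mathcal H,\omega)}$ has standard Gaussian mean at most one.

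Taking $\varphi=\|Pu\|^2/4-(k/2)\log2$ gives $\mathbb E\|Pu\|^2\lesssim k+J$.

Next let $o^\top$ be the first row of $O$ and put $x=\widehat Wo$. The symmetry in Step 3 gives $\mathbb E\|x\|^2\le1/r$. Taking $\varphi=\lambda u^\top x-\lambda^2\|x\|^2/2$ and optimizing over $\lambda$ gives $|\mathbb Eu^\top x|\lesssim\sqrt{J/r}$. By the same symmetry all $r$ columns contribute equally, and both claims follow.

Now let $q>r/16$, and reveal $O$ and all $A_t,\beta_t$ in advance. Each answer is then an adaptively chosen linear functional of the Gaussian matrix $U$. The posterior is Gaussian with covariance at most the identity, and its mean $\bar U$ satisfies $\mathbb E\|\bar U\|^2\le\pi Tq\le16rJ$. Hence $\mathbb E\|PU\|^2\le16rJ+kr$ and $|\mathbb E\langle UO,\widehat W\rangle|\le4\sqrt{rJ}$. ∎

The next lemma is the bound of Duchi et al. (2015), proved here for surely bounded gradients and adaptive queries within a minibatch.

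**Lemma A.3.** *For linear losses on the unit ball of $\mathbb R^d$ with gradient norm at most one, the minimax error is at least $c\min\{1,\sqrt{d/N}\}$.*

*Proof.* We may assume $q\le d$ and that the queries in each round are orthonormal. Let $D=2d+8$, and let $a$ consist of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Use gradients $(\theta+a)/(14\sqrt d)$, with prior $\theta\sim\mathcal N(0,s^2I)$ and $s=\min\{1,\frac14\sqrt{d/N}\}$. They have norm at most one when $\|\theta\|\le10s\sqrt d$.

By rotation invariance, the $q$ observed coordinates of $a$ have density proportional to $(1-\|x\|^2/D)_+^{(D-q-2)/2}$, even under adaptive queries. A beta integral shows that the Fisher information of one round has trace
$$\frac{q(D-2)(D-q-2)}{D(D-q-4)}\le2q.$$
The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error below by $d^2$ divided by the sum of the traces of the data and prior information. Here this gives $d^2/(2N+d/s^2)\ge ds^2-2Ns^4$. Hence $\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2\le2Ns^4$, and so $|\mathbb E\langle\theta,\widehat W\rangle|\le0.5\,s\sqrt d$.

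The excess loss is $(\|\theta\|+\langle\theta,\widehat W\rangle)/(14\sqrt d)$. We have $\mathbb E\|\theta\|\ge0.79\,s\sqrt d$, and the event $\|\theta\|>10s\sqrt d$ contributes at most $0.2\,s\sqrt d$ to the expected numerator. Some admissible $\theta$ therefore has error at least $cs$. ∎

## B. A Lemma for the Upper Bounds

**Lemma B.1.** *Run (3) on a compact convex set of positive semidefinite matrices that contains a positive definite matrix. Suppose that $\operatorname{tr}X^{1/2}\le\vartheta$ and $\|w(X)\|\le1$ on this set. For a fixed feasible $X^*$, put*
$$a_t=\mathbb E\|X_t^{1/2}K_tX_t^{1/4}\|^2,\quad b_t=\mathbb E\|X_t^{1/4}K_tX_t^{1/4}\|^2,\quad c_t=\mathbb E\langle K_t,X_t-X^*\rangle^2.$$
*Then*
$$\mathbb E\sum_t\big(\langle K_t,X_t-X^*\rangle+\langle D_t,w(X_t-X^*)\rangle\big)\le\frac{2\vartheta}\eta+2\eta\sum_t\big(a_t+\sqrt{b_tc_t}\big)+\frac1{2\eta'}+\frac{\eta'}2\sum_t\mathbb E\|D_t\|^2.$$
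*The same holds for Algorithm 1, with the terms containing $D_t$ or $\eta'$ omitted.*

*Proof.* Each $X_t$ is positive definite, because the square root has infinite slope at zero. Let $\Psi$ be the regularizer, $\mathcal D_\Psi$ its Bregman divergence, and $\lambda_t$ the clipped linear loss in round $t$. By first-order optimality, the objective defining $X_t$ is larger at $X_{t+1}$ by at least $\mathcal D_\Psi(X_{t+1},X_t)$. Telescoping gives
$$\sum_t\lambda_t(X_t-X^*)\le\Psi(X^*)-\min\Psi+\sum_t\big[\lambda_t(X_t-X_{t+1})-\mathcal D_\Psi(X_{t+1},X_t)\big].$$
The first difference is at most $2\vartheta/\eta+1/(2\eta')$. In each bracket, the $D_t$ term and the quadratic part of $\Psi$ together contribute at most $\eta'\|D_t\|^2/2$.

For the rest, write $X=X_t$, $H=\eta\bar K_t$ and $S=X^{1/4}HX^{1/4}$, so that $\|S\|_{\rm op}\le1/2$. For $B\succ0$ and $Y\succeq0$, expanding $\|B^{1/2}Y^{1/2}-B^{-1/2}\|^2$ shows that $2\operatorname{tr}Y^{1/2}-\langle B,Y\rangle\le\operatorname{tr}B^{-1}$. Take $B=X^{-1/2}+H$ and $Y=X_{t+1}$. Then $\eta$ times the remaining contribution is at most
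$$\langle H,X\rangle-\operatorname{tr}X^{1/2}+\operatorname{tr}(X^{-1/2}+H)^{-1}=\operatorname{tr}\big[X^{1/2}\big((I+S)^{-1}-I+S\big)\big]\le2\|X^{1/2}HX^{1/4}\|^2.$$

Finally, the indicator of clipping is at most $2\eta\|X_t^{1/4}K_tX_t^{1/4}\|$. By Cauchy–Schwarz, replacing $\bar K_t$ by $K_t$ costs at most $2\eta\sqrt{b_tc_t}$ in expectation. ∎

**Remark B.2 (Finite differences).** A difference quotient along $Z$ with perturbation size $\epsilon$ has error at most $L\epsilon\|Z\|^2/2$. At the same iterate and probes, $K_t,D_t,H_t$ therefore differ from their exact versions by $O(\epsilon)$ in $L^2$, uniformly over instances. The implied constant depends only on $L,M,R,m,n$.

Lemma B.1 holds for arbitrary estimates. Both it and the SGD argument below use only first and second moments. So the resulting bounds change by an amount that tends uniformly to zero with $\epsilon$, and they hold as stated for a small enough $\epsilon>0$.

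## C. Proofs of the Main Results

**Proof of Theorem 5.4(a).** This part needs only $p\le r\le m$. On $\mathcal X$ we may take $\vartheta=\sqrt{rm}$. Condition on the past and on $G_t$. Then
$$\mathbb E(I-P_t)=(I-X_t)^2,\qquad\mathbb EK_t=\nabla\ell_t(X_t),\qquad\mathbb E\|h\|^2\|g\|^2\le3\ell_t(X_t).$$
The last inequality uses Gaussian fourth moments and $\|G_t\|\le1$. With $l_t=\mathbb E\ell_t(X_t)$, we have $\mathcal E_T=\sum_tl_t$.

Given $v$, the two sketches are independent. Applying (1) to each gives
$$a_t\lesssim\frac{r\sqrt{rm}}{p^2}\,l_t,\qquad b_t\lesssim\frac{rm}{p^2}\,l_t.$$
Also $\mathbb E[\hat h\hat h^\top\mid v]\preceq3\|h\|^2I$, $\|X_t-P^*\|_{\rm op}\le1$ and $\|X_t-P^*\|^2\le2r$. Hence $c_t\lesssim(r/p)l_t$ for $X^*=P^*$.

Convexity of $\ell_t$ and Lemma B.1 now give
$$\mathcal E_T-\mathbb E\sum_t\ell_t(P^*)\le\frac{2\sqrt{rm}}\eta+C\eta\,\frac{r\sqrt{rm}}{p^2}\,\mathcal E_T.$$
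Choose $\eta=\gamma p^2/(2Cr\sqrt{rm})$, and use $(1-\gamma/2)^{-1}\le1+\gamma$. ∎

**Proof of Theorem 5.4(b).** Use (4) with $\pi=1$ and $\mu=0$. By rotation invariance, $\mathbb E\iota_tA_tA_t^\top=\nu I$ for a scalar $\nu$. Since $\mathbb E\|A_t\|^4\le3r^4$, we have $2r/3\le\nu\le r$. For any projector $P$ chosen before round $t$,
$$\mathbb E[\|PG_t\|^2\mid U,P]=\kappa^2\nu\|PU\|^2.\tag{7}$$
If $\operatorname{rank}P_t\le cm$ and $t-1\le cr^2m/q^2$, Lemma A.2 gives $\mathbb E\|(I-P_t)U\|^2\ge rm/2$. Matrices $U$ that are not good contribute at most $rm/4$ to this expectation. By (7), each such round has missed energy at least a constant, on average over good $U$. Summing over rounds proves the claim. ∎

**Proof of Theorem 5.4(c).** Let $V$ be an orthonormal basis of the shared subspace. Put $B=V^\top U_t$ and $\Phi_t=\log\det(BB^\top)\le0$. Condition on the past and on $G_t$, and write $l=\|(I-P_t)G_t\|^2$.

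Let $\hat f_\perp$ be the projection of $\hat f$ onto $\ker B$. Define
$$\psi=B^+V^\top\hat h,\qquad x=\eta\langle\psi,\hat f\rangle,\qquad z=\eta\|\psi\|\|\hat f_\perp\|.$$
Before orthonormalization, $B$ becomes $B(I+\eta\psi\hat f^\top)$. This multiplies $\det(BB^\top)$ by $(1+x)^2+z^2$. The new columns have Gram matrix $I+\eta^2\|\hat h\|^2\hat f\hat f^\top$. Hence
$$\Phi_{t+1}-\Phi_t\ge\phi-\eta^2\|\hat h\|^2\|\hat f\|^2,\qquad\phi=\log\big((1+x)^2+z^2\big).\tag{8}$$
Write $G_tv=Va$. Then $f=B^\top a$ and $f^\top B^+V^\top h=\|h\|^2$, so $\mathbb Ex=\eta l$.

We claim that $\mathbb E\phi\ge2\eta l$ when $C_1$ is large and $\eta$ is below a small absolute constant. Put $\tau=x/z$, with $\tau=0$ when $x=z=0$. Since $f\perp\ker B$, the ratio $|\tau|$ is stochastically dominated by $(\chi_p+\chi_1)/\chi_{k-r}$, for independent chi variables with the indicated degrees of freedom. Thus $\|\tau\|_{L^8}\lesssim C_1^{-1/2}$.

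We have $(1+\tau z)^2+z^2\ge(1+z^2)/(1+|\tau|)^2$. In particular, the second derivative of $\phi$ in $\tau$ is at least $-2z^2(1+|\tau|)^2$. This inequality and Taylor's theorem give
$$\phi\ge\log(1+z^2)-2|\tau|,\qquad\phi\ge\log(1+z^2)+2x-\big(|\tau|+\tau^2(1+|\tau|)^2\big)z^2.$$
The variable $z^2$ is a nonnegative Gaussian polynomial of degree at most 12. Hypercontractivity gives $\mathbb Ez^4\lesssim(\mathbb Ez^2)^2$. The Paley–Zygmund inequality then gives $\mathbb E\log(1+z^2)\ge c\min\{1,\mathbb Ez^2\}$.

If $\mathbb Ez^2\le1$, the second bound on $\phi$ and Cauchy–Schwarz prove the claim. Otherwise, the first bound gives $\mathbb E\phi\ge c/2\ge2\eta l$.

By (1), $\mathbb E\|\hat h\|^2\|\hat f\|^2\le27\,mk\,l/p^2$. With $\eta=cp^2/(mk)$, the expected increment in (8) is therefore at least $\eta l$. Finally,
$$\mathbb E\Phi_1=\sum_{i=0}^{r-1}\big(\mathbb E\log\chi^2_{k-i}-\mathbb E\log\chi^2_{m-i}\big)\ge r\log\frac{k-r-1}m\ge-r\log\frac mr.$$
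Summing the increments gives $\eta\,\mathcal E_T\le r\log(m/r)$. ∎

**Proof of Theorem 5.3.** *Impossibility.* Use (4) with $\pi=1$ and $\mu=0$. For good $U$, (7) gives mean energy at least $1/864$, so the environment is admissible. By (7) and Lemma A.2, the captured energy per round, averaged over good $U$, is $O(r/m+Tq^2/(r^2m))$. Some good $U$ satisfies the same bound.

*Attainability.* We first adapt Algorithm 1 to $q=2$. Measure the single derivative $y=z_1^\top h+z_2^\top g$, with independent standard Gaussian $z_1,z_2$. Set
$$K_t=-\tfrac12y^2(z_1z_2^\top+z_2z_1^\top).$$
This estimate is unbiased, and $\mathbb Ey^8\le C$. Cauchy–Schwarz gives $a_t\lesssim r\sqrt{rm}$, $b_t\lesssim rm$ and $c_t\lesssim r$. Lemma B.1 with $\eta=(rT)^{-1/2}$ yields $\mathcal E_T\lesssim r\sqrt{mT}$ under Assumption 5.2.

Now put $m'=\min\{m,\lfloor c_1Tq^2/r^2\rfloor\}$ for a small constant $c_1$. If $m'\le C_0r$, a uniformly random rank-$r$ projector has $\rho^2=r/m$, which suffices.

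Otherwise, draw a uniformly random orthonormal $S\in\mathbb R^{m\times m'}$ before round one. With probability at least $1/2$, the map $\sqrt{m/m'}\,S^\top$ distorts lengths in the shared subspace by at most a factor of two. This follows by applying the singular value bound of Appendix A to a Gaussian $m\times r$ matrix and to its first $m'$ rows.

Run the learner in dimension $m'$ on $G_t'=\frac12\sqrt{m/m'}\,S^\top G_t$. On the above event, $\|G_t'\|\le1$ and the total expected energy is at least $10^{-3}T/16$. For small $c_1$, the learner's projectors $P_t'$ miss at most half of this amount. The projectors $P_t=SP_t'S^\top$ satisfy $\|P_tG_t\|^2=(4m'/m)\|P_t'G_t'\|^2$. Hence $\rho^2\gtrsim m'/m$. ∎

**Proof of Theorem 5.6.** Rescale so that $M=R=1$.

*Upper bound.* The error is always at most 2, which also covers $T<3$. Run Algorithm 3 for $T'=\lfloor T/3\rfloor$ iterations, learning $Q_t$ in the two-sided case. Put $l_t=\mathbb E\|G-P_tGQ_t\|^2$ for the gradient in step 3. We have
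$$\|G-P_tGQ_t\|^2\le\|(I-P_t)G\|^2+\|G(I-Q_t)\|^2.$$
The minibatches of one iteration have the same law given $W_t,P_t,Q_t$. Theorem 5.4(a) therefore gives $\sum_tl_t\le\mathcal B$, where $\mathcal B=\min\{T',Cr^2m/q^2\}$.

Projecting onto the shared column space does not change $F$. So there is a minimizer $W^*=\sum_{i\le r}\sigma_iu_iv_i^\top$ of rank at most $r$. The matrix
$$X^*=\sum_i\sigma_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}$$
lies in $\mathcal Y$, and $w(X^*)=W^*$. On $\mathcal Y$ we may take $\vartheta=2r^{1/4}\sqrt m$.

For matrices $A,B$, the linear map $H_t\mapsto AK_tB$ has operator norm at most $\|A\|_{\rm op}\|B\|_{\rm op}$ and Frobenius norm at most $\|A\|\|B\|$. Using (1) and $p\le r$, we obtain
$$a_t\lesssim\frac{\sqrt r\,\vartheta}p\,l_t,\qquad b_t\lesssim\frac{\vartheta^2}p\,l_t,\qquad c_t\le12\,l_t,\qquad\mathbb E\|D_t\|^2\lesssim\frac dp.$$
Unbiasedness, convexity and Lemma B.1 give
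$$T'\big(\mathbb EF(\widehat W)-F(W^*)\big)\lesssim\frac\vartheta\eta+\eta\,\frac{\sqrt r\,\vartheta\,\mathcal B}p+\frac1{\eta'}+\eta'\,\frac{dT'}p.$$
Choose $\eta^2=p/(\sqrt r\,\mathcal B)$ and $\eta'^2=p/(dT')$. The right side becomes $O(\sqrt{rm\mathcal B/p}+\sqrt{dT'/p})$. Dividing by $T'$ gives the stated rate.

*Lower bound.* Lemma A.3, applied inside a known subspace, gives the term $\min\{1,\sqrt{d/N}\}$.

For the other term, use (4). Its mean gradient is $\kappa\pi\Pr(\iota_t=1)\mu\,UO$, so the excess loss is
$$\kappa\pi\Pr(\iota_t=1)\,\mu\,\big(\|U\|+\langle UO,\widehat W\rangle\big).$$
Suppose $J\le c_2m$ for a small constant $c_2$. By Lemma A.2, the last factor has expectation at least $\frac12\sqrt{rm}$. Matrices $U$ that are not good contribute at most $\frac14\sqrt{rm}$. Some admissible instance therefore has error at least $c\pi\mu/\sqrt r$.

Each of the following choices satisfies $J\le c_2m$.

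- If $N\le r^2m/q$, take $\pi=c_2/2$ and $\mu^2=\min\{r,r^2m/N\}$. The error is at least $c\min\{1,\sqrt{rm/N}\}$.
- If $N>r^2m/q$, take $\pi=c_2r^2m/(2qN)$ and $\mu^2=\min\{q,r\}$. The error is at least $c\,r^{3/2}m/(\sqrt q\,N)$.

Together with Lemma A.3, this matches the upper bound. ∎

**Proof of Corollary 5.8.** By (1) and Theorem 5.4(a), applied to gradients divided by $M$,
$$\sum_{t\le T'}\mathbb E\|D_t+H_t\|^2\le\mathcal V,\qquad\mathcal V=\frac{CM^2n}q\Big((r+\delta m)T'+\frac{r^2m^2}{q^2}\Big).$$
For an SGD step size $\eta$, smoothness and unbiasedness give
$$\sum_t\mathbb E\|\nabla F(W_t)\|^2\le\Delta/\eta+L\eta\mathcal V/2.$$
Take $\eta=\sqrt{\Delta/(L\mathcal V)}$ and divide by $T'$. ∎
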